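# Optimal Density Estimation under an Unknown Bias from Negatively Associated Pairs with a Known Copula Family

Claude

*Autonomous unpublished manuscript*

**Abstract:** Density estimators for negatively associated biased samples take the biasing function as known. We ask whether the dependence can replace this knowledge. The data are $n$ independent pairs with values in $[0,1]^2$, whose members were each recorded with an unknown probability depending on their value. For a known symmetric copula density that is continuous and positive on the closed square, we characterize when the marginal density is identifiable. We then let the copula range over a known family of smooth, positive, strictly reverse regular densities, indexed by an unknown odds ratio. If the density is $s$-Hölder and the biasing function is $t$-Hölder ($t=0$ is allowed), and both are bounded away from zero, the minimax $L^p$ risk ($1\le p<\infty$) has exact order $n^{-p\sigma/(2\sigma+3)}$, where $\sigma=\operatorname{median}\{s,t,3s\}$. Thus a merely measurable bias can be removed at a polynomial rate, and the classical rate holds exactly when $t\ge3s$. For $s,t$ below a known bound, one estimator adapts over $t\le s$ and another over $t\ge s$, without logarithmic loss. In general no estimator does both.

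**Keywords:** biased sample; unknown biasing function; negatively associated; copula; minimax rate

**MSC:** 62G07, 62G20, 62H05

## 1. Introduction

Let $X$ have density $g$ and distribution function $G$ on $[0,1]$, and suppose that a value $x$ is recorded with probability $\eta(x)$. A recorded value then has density

$$f(y)=\frac{\eta(y)g(y)}{\mu},\qquad \mu=\int_0^1\eta g. \tag{1}$$

For independent data, Efromovich [1] found the sharp minimax risk for estimating $g$, and Chesneau [2] studied block thresholding. Wavelet estimators have also been proposed for samples with the following type of dependence [3,4], including the block thresholding estimator of Ye, Liu and Yu [5].

**Definition 1** ([6]). Random variables are *negatively associated* (NA) if any two bounded coordinatewise nondecreasing functions of disjoint subfamilies have nonpositive covariance.

In all these papers $\eta$ is known. For independent data some such information is necessary, because (1) reveals only the product $\eta g$. A dependent sample has more structure, and this raises a question: *can the dependence separate $g$ from an unknown $\eta$, and at what rate?*

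We answer it for samples made of independent pairs. Let $(X,X')$ have marginal density $g$ and symmetric copula density $c$. Given $(X,X')$, the two values are recorded independently, with probabilities $\eta(X)$ and $\eta(X')$. Each recorded value follows (1), and a fully recorded pair has density

$$\pi(x,y)=Z^{-1}c\big(G(x),G(y)\big)f(x)f(y), \tag{2}$$

where $Z$ is a normalizing constant. We observe $n$ independent pairs $(Y_i,Y_i')$ from (2).

Unknown biases have been treated by other means. Gilbert, Lele and Vardi [7] use several samples and parametric biasing functions. Lloyd and Jones [8] use the overlap of two samples from one population. The closest model is the self-censoring model of Li, Miao, Shpitser and Tchetgen Tchetgen [9], which builds on D'Haultfœuille [10]. They allow an unknown joint law, obtain identification from the incomplete records under a completeness condition, and estimate with parametric working models. We restrict the copula instead. In return we need neither incomplete records nor completeness, and we obtain exact nonparametric rates for $g$.

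Two of our starting points are known. Odds ratios are unchanged by selection of product form [11,12]. An assumed copula can identify marginals under dependent censoring or truncation [13,14]. To our knowledge, the identification criterion and the rates below are new. The main step is a Lipschitz stability inequality for recovering $G$ and $c$ from the biased conditional law (Lemma 2). We use no result of [3–5].

## 2. Notations and Assumptions

For $s>0$ and $k=\lceil s\rceil-1$, let $\|\varphi\|_{C^s}$ be the maximum of $\|\varphi\|_\infty,\dots,\|\varphi^{(k)}\|_\infty$ and the $(s-k)$-Hölder seminorm of $\varphi^{(k)}$. Put $\|\varphi\|_{C^0}=\|\varphi\|_\infty$. For a function on $[0,1]^2$, the $C^k$ norm is the largest supremum norm of its continuous partial derivatives of order at most $k$. Write

$$\kappa(c)=\log\frac{c(0,1)c(1,0)}{c(0,0)c(1,1)}.$$

Fix $1\le p<\infty$, an integer $r\ge1$, and constants $K\ge3$, $K_0\ge1$. Let $0<s\le r$ and $0\le t\le r$.

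**(A1)** The density $g$ satisfies $g\ge1/K$ and $\|g\|_{C^s}\le K$.

**(A2)** The function $\eta$ is measurable, $1/K\le\eta\le1$, and $\|\eta\|_{C^t}\le K$.

**(A3)** The copula density $c$ lies in a known nonempty family $\mathcal C$ of symmetric copula densities, all satisfying
$$c\ge1/K_0,\qquad \|c\|_{C^{r+2}}\le K_0,\qquad \partial_u\partial_v\log c\le-1/K_0 .$$

**(A4)** For all $c,\tilde c\in\mathcal C$, we have $\|c-\tilde c\|_{C^1}\le K_0|\kappa(c)-\kappa(\tilde c)|$.

Let $\Sigma(s,t)$ be the set of triples $(c,g,\eta)$ satisfying (A1)–(A3), for a fixed family $\mathcal C$ satisfying (A4).

**Remark 1.** The last condition in (A3) is strict reverse regularity. It makes (2) negatively quadrant dependent for every $\eta$ [15]. Hence $Y_1,Y_1',\dots,Y_n,Y_n'$ is an identically distributed NA sequence [6]. Assumption (A4) is automatic when $c$ is known, and it also allows the strength of the dependence to be unknown. No monotonicity of $\eta$ is assumed.

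Let $\mathcal D$ be the set of densities with values in $[K^{-2},K^2]$, and let $\Theta=\mathcal C\times\mathcal D\times\mathcal D$. The true $\theta=(c,g,f)$ belongs to $\Theta$. For any $\theta\in\Theta$, define

$$Q(u,y)=\int_0^yc(u,G(z))f(z)\,dz,\qquad S(x,y)=\frac{Q(G(x),y)}{Q(G(x),1)},\qquad M(u)=\frac{Q(u,1/2)}{Q(u,1)}.$$

We write $S_\theta$ when the parameter needs to be shown. The function $S(x,\cdot)$ is the conditional distribution function of $Y_i'$ given $Y_i=x$. With $m=S(\cdot,1/2)$ we have

$$m=M(G),\qquad m'=M'(G)\,g. \tag{3}$$

The density of $Y_i$ is $\varrho=fQ(G,1)/Z$. It takes values in $[1/L,L]$, where $L=K^2K_0^2$.

At level $j\ge0$, divide $[0,1]$ into dyadic cells $I$ of length $h=2^{-j}$. Let $\tau\in[0,1]$ be the increasing affine coordinate on $I$, and set
$$\psi_{I,l}=\tau^{l+1}(1-\tau)\mathbf 1_I,\qquad 0\le l\le r.$$
Let $q$ be a measurable weight bounded above and away from zero, and let $\nu$ be a finite signed measure. Define $P_j^q\nu$ as the function that is a polynomial of degree at most $r$ on each cell and satisfies

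$$\int\psi_{I,l}\,q\,P_j^q\nu\,dx=\int\psi_{I,l}\,d\nu\qquad\text{for all }I,l.$$

A function $\varphi$ is identified with the measure $\varphi(x)\,dx$.

## 3. Estimator and Main Results

We first state when $g$ can be recovered at all. This result does not use (A1)–(A4).

**Theorem 1.** *Let $c$ be a known symmetric copula density, continuous and positive on $[0,1]^2$. Let $g$ range over all positive densities and $\eta$ over all measurable functions into $(0,1]$. The law (2) always determines $g$ almost everywhere if and only if there is no nonempty open interval on which $u\mapsto c(u,\cdot)$ is constant. In that case it also determines $\eta$, almost everywhere and up to a constant factor.*

The estimators use Lepski's rule [16] three times. Given estimators $\hat\varphi_j$ at finitely many levels, a norm, and increasing thresholds $\lambda_j$, the rule selects the smallest $j$ such that $\|\hat\varphi_j-\hat\varphi_k\|\le4\lambda_k$ for all $k\ge j$. Below, $A$ is a sufficiently large constant depending only on $p,r,K,K_0$.

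Let $J$ be the power of two with $\sqrt n\le J<2\sqrt n$, and call the cells of length $1/J$ *bins*. Binning of this kind is used in [17]. For $x$ in a bin $B$, put

$$\bar S(x,y)=\frac{\#\{i:Y_i\in B,\ Y_i'\le y\}}{\#\{i:Y_i\in B\}},\qquad \bar m=\bar S(\cdot,1/2),$$

with $0/0=0$. Let $\|\cdot\|_*$ denote the supremum over $x\in[0,1]$ and $y\in\{0,1/J,\dots,1\}$.

**Step 1.** Apply the rule to the estimators $P_j^1\bar S$, $2^j\le J$, where $P^1_j$ acts on the first variable. Use the norm $\|\cdot\|_*$ and $\lambda_j=A(2^j\log n/n)^{1/2}$, and call the result $\hat S$.

The functions $S_\theta$, $\theta\in\Theta$, are uniformly Lipschitz. We can therefore fix a finite set $\Theta_n\subset\Theta$ for which the functions $S_\theta$, $\theta\in\Theta_n$, form an $n^{-1/2}$-net of this family in the supremum norm. Let $\theta^\circ$ minimize $\|S_\theta-\hat S\|_*$ over $\Theta_n$. Denote the corresponding functions by $G^\circ,Q^\circ,M^\circ$.

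**Step 2.** Let $\nu_n$ be the empirical measure of $Y_1,\dots,Y_n$. Apply the rule to $P_j^1\nu_n$, $2^j\le n$, with the $L^p$ norm and $\lambda_j=A(2^j/n)^{1/2}$. Truncate the result to $[1/L,L]$ and call it $\hat\varrho$.

**Step 3.** Take either $\hat w=1$ or $\hat w=\hat\varrho/Q^\circ(G^\circ,1)$, and put $q=\hat w\,(M^\circ)'(G^\circ)$. Apply the rule to

$$\hat a_j=P_j^q(d\bar m),\qquad 2^j\le J,$$

with the $L^p$ norm and $\lambda_j=A(2^{3j}/n)^{1/2}$. Here $d\bar m$ is the Stieltjes measure of $\bar m$. Call the result $\hat a$, and truncate $\hat w\hat a$ to $[0,K]$. The two choices of $\hat w$ give the estimators $\hat g_1$ and $\hat g_2$, respectively. Neither depends on $s$ or $t$.

**Theorem 2.** *Assume (A1)–(A4), and put $\sigma=\operatorname{median}\{s,t,3s\}$ and $R_n=n^{-\sigma/(2\sigma+3)}$. There is a constant $C$, independent of $n\ge2$, such that*

$$C^{-1}R_n^p\le\inf_{\hat g}\sup_{\Sigma(s,t)}E\|\hat g-g\|_p^p\le CR_n^p .$$

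*The upper bound is attained by $\hat g_1$ when $t\le s$, and by $\hat g_2$ when $t\ge s$. The lower bound also holds if $c$ is known and one observes the entire record of $n$ underlying pairs, including the incomplete ones.*

**Remark 2.** There are three regimes.

| Smoothness of $\eta$ | Rate $R_n$ |
|---|---|
| $0\le t\le s$ | $n^{-s/(2s+3)}$ |
| $s\le t\le3s$ | $n^{-t/(2t+3)}$ |
| $t\ge3s$ | $n^{-s/(2s+1)}$ |

The first rate is that for estimating the derivative of a regression function [18], as (3) suggests. The last is the rate for independent, unbiased observations. So a completely unknown bias costs nothing in rate once it is three times as smooth as $g$.

The choice between the two estimators cannot be left to the data.

**Theorem 3.** *Assume (A3) and (A4), and let $0<3s\le r$. Each of $\Sigma(3s,s)$ and $\Sigma(s,3s)$ has minimax risk of order $n^{-ps/(2s+1)}$. However,*

$$\inf_{\hat g}\sup_{\Sigma(3s,s)\cup\Sigma(s,3s)}E\|\hat g-g\|_p^p\ge C^{-1}n^{-ps/(2s+2)}.$$

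**Remark 3.** Some restriction on the copula is necessary when only complete pairs are seen. For any $\tilde\eta$ bounded away from zero, the density proportional to $\pi(x,y)/(\tilde\eta(x)\tilde\eta(y))$ is again symmetric and reverse regular, and it produces the same observations under $\tilde\eta$. Taking $\tilde\eta$ small on an interval concentrates its marginal there. Note also that Step 1 is a finite search, and we make no claim about its computational cost.

## 4. Examples

**Example 1.** The Farlie–Gumbel–Morgenstern density $c=1-\vartheta(1-2u)(1-2v)$ satisfies
$$\partial_u\partial_v\log c=-\frac{4\vartheta}{c^2},\qquad \kappa=2\log\frac{1+\vartheta}{1-\vartheta}.$$
Hence (A3) and (A4) hold when $\vartheta$ is unknown in a compact subinterval of $(0,1)$. This kernel has rank two, so the completeness condition of [9] fails for it.

The Frank density with parameter $-\vartheta$ satisfies $\partial_u\partial_v\log c=-2\vartheta c$ and $\kappa=2\vartheta$. The assumptions hold for $\vartheta$ in any compact subinterval of $(0,\infty)$.

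**Example 2.** The negatively correlated normal copula shows that the boundary condition in Theorem 1 cannot be dropped. Let its correlation be $\rho\in(-1,0)$, and put $\tilde G=\Phi(\Phi^{-1}(G)+d)$ with $d\ne0$. Replacing $G$ by $\tilde G$ multiplies the density of $(X,X')$ by a constant times $k(x)k(y)$, where
$$k=\exp\{-d\,\Phi^{-1}(G)/(1+\rho)\}.$$
The biasing functions $\eta=\min(1,k)$ and $\tilde\eta=\min(1,1/k)$ therefore give the same law (2).

## 5. Proofs of the Theorems

The letter $C$ denotes constants independent of $n$ and of the parameter. In Lemmas 1–3 they depend only on $p,r,K,K_0$, and on the order of any moment considered. Later they may also depend on $s$, $t$ and $A$.

We use repeatedly that, for continuous distribution functions $F_1,F_2$ on $[0,1]$ and any interval $I$, integration by parts gives

$$\Big|\int_I\varphi\,d(F_1-F_2)\Big|\le3\|\varphi\|_{C^1}\|F_1-F_2\|_\infty. \tag{4}$$

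**Lemma 1.** *(a) Uniformly over $\Theta$, we have $M'\ge1/C$ and $\|M\|_{C^2}\le C$.*

*(b) If $1/C\le q\le C$, then on each cell $I$ of length $h=2^{-j}$,*

$$\sup_I|P_j^q\nu|\le C\max_l\,h^{-1}\Big|\int\psi_{I,l}\,d\nu\Big|. \tag{5}$$

*Consequently $P_j^q$ is uniformly bounded on $L^p$ and on $L^\infty$, and*

$$\|P_j^q(q\varphi)-\varphi\|_\infty\le C2^{-j\alpha}\|\varphi\|_{C^\alpha},\qquad 0<\alpha\le r+1. \tag{6}$$

*(c) In Lepski's rule, if $\|\hat\varphi_k-\varphi\|\le2\lambda_k$ for all $k\ge j_*$, then the selected estimator has error at most $6\lambda_{j_*}$.*

*Proof.* (a) The upper bound follows from (A3) and $Q(u,1)\ge1/K_0$. Write $\gamma=\partial_u\log c$. Differentiation gives

$$M'(u)=\frac1{Q(u,1)^2}\int_0^{1/2}\!\!\int_{1/2}^1\big[\gamma(u,G(z))-\gamma(u,G(z'))\big]\,c(u,G(z))\,c(u,G(z'))\,f(z)f(z')\,dz'\,dz .$$

By (A3), the bracket is at least $(z'-z)/(K_0K^2)$. All other factors are bounded below.

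(b) After division by $h$, the defining linear system has matrix $\big(\int_0^1\tau^{l+l'}\tau(1-\tau)q\,d\tau\big)_{l,l'}$. Its eigenvalues are at least $1/C$, which proves (5). Jensen's inequality gives the boundedness. Since $P_j^q(q\varphi)=\varphi$ for cellwise polynomials of degree at most $r$, Taylor's formula gives (6).

(c) The level $j_*$ passes the test. The selected level is therefore at most $j_*$, and the selected estimator lies within $4\lambda_{j_*}$ of $\hat\varphi_{j_*}$. □

By part (a), every weight $q$ arising in Step 3 lies in a fixed range $[1/C,C]$ that does not depend on $A$.

The next lemma requires no smoothness of $f$ or $g$.

**Lemma 2.** *For all $\theta,\tilde\theta\in\Theta$,*

$$\|G-\tilde G\|_\infty+|\kappa-\tilde\kappa|+\|Q-\tilde Q\|_\infty+\|M-\tilde M\|_{C^1}\le C\|S-\tilde S\|_\infty,$$

*where $\kappa=\kappa(c)$ and tildes refer to $\tilde\theta$.*

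*Proof.* Put $\varepsilon=\|S-\tilde S\|_\infty$, $\xi=\tilde G-G$ and $\delta=\|\xi\|_\infty+|\kappa-\tilde\kappa|$. By (A4), $\|c-\tilde c\|_{C^1}\le K_0\delta$. Both $G$ and $\tilde G$ are $K^2$-Lipschitz.

*Bound for $Q$ and $M$.* The distribution function of $f$ is

$$F(y)=\int_0^y\frac{S(0,dz)}{c(0,G(z))}\Big/\int_0^1\frac{S(0,dz)}{c(0,G(z))}.$$

The integrand is uniformly Lipschitz, is bounded below, and differs from its counterpart for $\tilde\theta$ by at most $C\delta$. So (4) gives $\|F-\tilde F\|_\infty\le C(\varepsilon+\delta)$. Applying the same argument to
$$\partial_u^kQ(u,y)=\int_0^y\partial_u^kc(u,G(z))\,dF(z),\qquad k=0,1,$$
we obtain

$$\|Q-\tilde Q\|_\infty+\|M-\tilde M\|_{C^1}\le C(\varepsilon+\delta). \tag{7}$$

It remains to prove that $\delta\le C\varepsilon$.

*Oscillation of $\xi$.* The function $H_1=\int_0^1\tilde M'(G+\zeta\xi)\,d\zeta$ is uniformly Lipschitz and bounded below, by Lemma 1. Moreover,

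$$\xi H_1=(M-\tilde M)(G)+\big[\tilde M(\tilde G)-M(G)\big].$$

The bracket is at most $\varepsilon$ in absolute value, by (3). By (7), the function $(M-\tilde M)(G)/H_1$ has Lipschitz constant at most $C(\varepsilon+\delta)$. Hence

$$|\xi(z)-\xi(z')|\le C(\varepsilon+\delta|z-z'|). \tag{8}$$

*Comparison of the two boundary laws.* Let $\Lambda(v)=\log\{c(1,v)/c(0,v)\}$. Then

$$\Lambda'\le-1/K_0,\qquad \Lambda(0)-\Lambda(1)=\kappa,\qquad \|\tilde\Lambda-\Lambda\|_{C^1}\le C|\tilde\kappa-\kappa|.$$

We have $S(1,dz)=\omega(z)S(0,dz)$, where $\omega=e^{\Lambda(G)}Q(0,1)/Q(1,1)$. The function $\omega$ is uniformly Lipschitz and bounded above and below. Put $D=\log\tilde\omega-\log\omega$ and $H_2=\int_0^1\Lambda'(G+\zeta\xi)\,d\zeta$. Then

$$D=(\tilde\Lambda-\Lambda)(\tilde G)+\xi H_2+\text{constant}. \tag{9}$$

Since $H_2$ is bounded and uniformly Lipschitz, (8) gives

$$|D(z)-D(z')|\le C(\varepsilon+\delta|z-z'|). \tag{10}$$

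Let $I\subset[0,1]$ be an interval of length $\ell\in(0,1]$. Then

$$\int_I(\tilde\omega-\omega)\,S(0,dz)=\int_I\tilde\omega\,(S-\tilde S)(0,dz)+\int_I(\tilde S-S)(1,dz),$$

which is at most $C\varepsilon$ in absolute value, by (4). The measure $S(0,dz)$ gives $I$ mass at least $\ell/C$. By the mean value theorem, some $z\in I$ has $|\tilde\omega(z)-\omega(z)|\le C\varepsilon/\ell$, and thus $|D(z)|\le C\varepsilon/\ell$. Together with (10), this gives

$$\|D\|_\infty\le C(\varepsilon/\ell+\delta\ell). \tag{11}$$

*Conclusion.* The functions $G$ and $\tilde G$ both equal $0$ at $0$ and $1$ at $1$. So $D(0)-D(1)=\tilde\kappa-\kappa$, and $|\tilde\kappa-\kappa|\le2\|D\|_\infty$.

Subtract from (9) its value at $0$. Since $\xi(0)=0$ and $|H_2|\ge1/K_0$, we get $\|\xi\|_\infty\le C\|D\|_\infty$. By (11),
$$\delta\le C_*(\varepsilon/\ell+\delta\ell),$$
where $C_*\ge1$ does not depend on $\ell$. Taking $\ell=1/(2C_*)$ yields $\delta\le4C_*^2\varepsilon$. □

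**Lemma 3.** *If $A$ is large enough, the following bounds hold together with probability at least $1-Cn^{-p}$:*

$$\|P_j^1(\bar S-S)\|_*\le A(2^j\log n/n)^{1/2},\qquad 2^j\le J; \tag{12}$$

$$\|P_j^q(d\bar m-dm)\|_p\le A(2^{3j}/n)^{1/2},\qquad n^{1/(2r+3)}\le2^j\le J; \tag{13}$$

$$\|P_j^1(\nu_n-\varrho)\|_p\le A(2^j/n)^{1/2},\qquad n^{1/(2r+3)}\le2^j\le n. \tag{14}$$

*Bound (13) holds simultaneously for all weights $q$ in the fixed range above.*

*Proof.* By Chernoff's inequality, every bin $B$ contains $n_B\ge n/(2LJ)$ of the $Y_i$, except with probability at most $Je^{-n/(8LJ)}$. For (12) and (13), condition on values of $Y_1,\dots,Y_n$ with this property. Let $S^*$ be the conditional mean of $\bar S$. Since $S$ is Lipschitz, $\|S^*-S\|_\infty\le C/J\le Cn^{-1/2}$.

For a bounded function $\chi$,

$$\int\chi(x)(\bar S-S^*)(x,y)\,dx=\sum_i\alpha_i\big(\mathbf 1\{Y_i'\le y\}-S(Y_i,y)\big),$$

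where $\alpha_i=n_B^{-1}\int_B\chi$ for $Y_i\in B$. The summands are independent and centered. By the Cauchy–Schwarz inequality, $\sum_i\alpha_i^2\le2L\|\chi\|_2^2/n$. Hoeffding's inequality gives

$$P\Big(\Big|\int\chi\,(\bar S-S^*)(\cdot,y)\Big|>z\|\chi\|_2n^{-1/2}\Big)\le2e^{-z^2/L}. \tag{15}$$

*Proof of (12).* Take $\chi=h^{-1}\psi_{I,l}$, so that $\|\chi\|_2\le h^{-1/2}$. There are at most $Cn$ choices of $(j,I,l,y)$. A union bound with $z=C\sqrt{\log n}$, followed by (5), proves (12).

*Proof of (13).* We use the following consequence of the Rosenthal and Markov inequalities. If $W_1,\dots,W_N$ are independent and nonnegative, with $EW_i^\beta\le C_\beta$ for every $\beta\ge1$, then

$$P\Big(N^{-1}\sum_iW_i^p>C_p+1\Big)\le C_k'N^{-k}\qquad\text{for every }k\ge1. \tag{16}$$

Since $\psi_{I,l}$ vanishes at the endpoints of $I$, we have $\int\psi_{I,l}\,d(\bar m-m)=-\int\psi_{I,l}'(\bar m-m)$. Put

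$$W_I=(nh^3)^{1/2}\max_l\,h^{-1}\Big|\int\psi_{I,l}'(\bar m-m)\Big|.$$

The function $\chi=h^{-1}\psi_{I,l}'$ satisfies $\|\chi\|_2\le Ch^{-3/2}$ and $\|\chi\|_1\le C/h$. By (15) and the bound on $S^*-S$, each moment of $W_I$ is uniformly bounded. The $W_I$ at one level are conditionally independent, because the cells are disjoint unions of bins. By (5), for every admissible $q$,

$$\|P_j^q(d\bar m-dm)\|_p^p\le C(nh^3)^{-p/2}\,2^{-j}\sum_IW_I^p.$$

Apply (16) with $N=2^j\ge n^{1/(2r+3)}$ and $k$ large, and sum over the levels.

*Proof of (14).* First replace $n\nu_n$ by a Poisson process $\mathcal N$ with intensity $n\varrho$. The variables

$$W_I=(nh)^{-1/2}\max_l\Big|\int\psi_{I,l}\,(d\mathcal N-n\varrho\,dx)\Big|$$

are independent at each level. Each normalized integral is centered, and its cumulant of order $k\ge2$ is at most $L(nh)^{1-k/2}\le L$. So each moment of $W_I$ is uniformly bounded.

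As before, (5) and (16) give (14), with failure probability smaller than any prescribed power of $1/n$. Conditioning on $\mathcal N([0,1])=n$ recovers $n\nu_n$. This event has probability at least $1/(e\sqrt n)$, which completes the proof. □

**Proof of Theorem 1.** Suppose that no interval as in the statement exists, and that $(g,\eta)$ and $(\tilde g,\tilde\eta)$ give the same law. Define

$$\mathrm{OR}(u,u';v,v')=\frac{c(u,v)\,c(u',v')}{c(u,v')\,c(u',v)}.$$

The factors $f$ and $Z$ cancel from the corresponding ratio for $\pi$. Therefore the increasing homeomorphism $T=\tilde G\circ G^{-1}$ satisfies

$$\mathrm{OR}(Tu,Tu';Tv,Tv')=\mathrm{OR}(u,u';v,v') \tag{17}$$

for all arguments. Indeed, the ratios for $\pi$ agree almost everywhere, and both have continuous versions.

Suppose that $T$ is not the identity, and let $U$ be a component of the open set $\{u:Tu\ne u\}$. For $u,u'\in U$, the orbits $T^ku$ and $T^ku'$ converge to the same endpoint of $U$. Iterate (17) and use the uniform continuity of $\log c$. This gives $\mathrm{OR}(u,u';v,v')=1$ for all $v,v'$.

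Thus $c(u,\cdot)$ and $c(u',\cdot)$ are proportional. Both integrate to one, so they are equal, which is a contradiction. Hence $G=\tilde G$. Then (2) gives $f=\tilde f$, so $\eta$ and $\tilde\eta$ are proportional.

Conversely, suppose that $c(u,\cdot)$ is constant for $u$ in an open interval $U$. Choose a nonzero smooth $\varphi$ supported in $U$, with $\int\varphi=0$ and $|\varphi|\le1/2$. Put $\tilde g=1+\varphi$ and $\tilde\eta=1/(2\tilde g)$. Then $\tilde G$ maps $U$ onto itself and fixes all other points. By symmetry of $c$, we have $c(\tilde G(x),\tilde G(y))=c(x,y)$. So $(\tilde g,\tilde\eta)$ gives the same law as $(1,1/2)$. □

**Proof of Theorem 2.** The proof has two parts.

**Part one: upper bound.** The estimators are bounded, so we may assume that $n$ is large and work on the event of Lemma 3.

*Error in Step 1.* We have $\|G\|_{C^{s+1}}\le C$, and $Q(\cdot,y)$ has bounded derivatives up to order $r+2$. Hence $\|S(\cdot,y)\|_{C^{s+1}}\le C$ uniformly in $y$. By (6) and (12),

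$$\|P_j^1\bar S-S\|_*\le C2^{-j(s+1)}+A(2^j\log n/n)^{1/2}.$$

Apply Lemma 1(c), with $2^{j_*}$ a sufficiently large multiple of $(n/\log n)^{1/(2s+3)}$. This gives $\|\hat S-S\|_*\le C\varepsilon_n$, where

$$\varepsilon_n=(\log n/n)^{(s+1)/(2s+3)}.$$

By the definition of $\theta^\circ$ and the Lipschitz continuity in $y$,
$$\|S_{\theta^\circ}-S\|_\infty\le2\|\hat S-S\|_*+Cn^{-1/2}\le C\varepsilon_n.$$
Lemmas 1(a) and 2 now yield

$$\|(M^\circ)'(G^\circ)-M'(G)\|_\infty+\|Q^\circ(G^\circ,1)-Q(G,1)\|_\infty\le C\varepsilon_n\le Cn^{-s/(2s+1)}. \tag{18}$$

The last inequality holds because $(s+1)(2s+1)>s(2s+3)$.

*Error in Step 2.* This step is needed only when $t\ge s$. In that case $\varrho=\eta g\,Q(G,1)/(\mu Z)$ satisfies $\|\varrho\|_{C^s}\le C$. By (6), (14) and Lemma 1(c), with $2^{j_*}\asymp n^{1/(2s+1)}$,

$$\|\hat\varrho-\varrho\|_p\le Cn^{-s/(2s+1)}. \tag{19}$$

*Error in Step 3.* Factor $g=wa$ as follows.

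- For $\hat g_1$, where $t\le s$, take $w=1$ and $a=g$.
- For $\hat g_2$, where $t\ge s$, take $w=\varrho/Q(G,1)=f/Z$ and $a=\mu Z/\eta$.

In both cases $\|a\|_{C^\alpha}\le C$ with $\alpha=\max(s,t)$. By (18) and (19),

$$\|\hat w-w\|_p+\|q-wM'(G)\|_p\le Cn^{-s/(2s+1)}. \tag{20}$$

Since $m'=wM'(G)a$ by (3), we have

$$\hat a_j-a=\big[P_j^q(qa)-a\big]+P_j^q\big((wM'(G)-q)a\big)+P_j^q(d\bar m-dm).$$

The bounds of Lemma 1(b) and (13) are uniform in $q$, so it does not matter that $q$ depends on the data. For $n^{1/(2r+3)}\le2^j\le J$ they give

$$\|\hat a_j-a\|_p\le C2^{-j\alpha}+Cn^{-s/(2s+1)}+A(2^{3j}/n)^{1/2}.$$

Now $\sigma=\min(\alpha,3s)\le r$, and

$$R_n=\max\big\{n^{-\alpha/(2\alpha+3)},\,n^{-s/(2s+1)}\big\}. \tag{21}$$

Let $2^{j_*}$ be a sufficiently large multiple of $n^{1/(2\sigma+3)}$. It is at most $J$ for large $n$. For $j\ge j_*$, the first two error terms sum to at most $CR_n\le\lambda_{j_*}$. Lemma 1(c) gives $\|\hat a-a\|_p\le CR_n$.

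With (20), we obtain $\|\hat w\hat a-g\|_p\le CR_n$, and truncation does not increase the error. The exceptional event contributes at most $Cn^{-p}$ to the risk.

**Part two: lower bound.** We use Assouad's method [19]. Fix $c\in\mathcal C$. The densities (2) are uniformly bounded below, and $c$ is Lipschitz. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives

$$\mathrm{KL}(\pi,\tilde\pi)\le C\big(\|G-\tilde G\|_2^2+\|f-\tilde f\|_2^2\big). \tag{22}$$

Let $\varphi$ be smooth and supported in $(0,1)$, with $\int\varphi=0$ and $\|\varphi\|_\infty=1$. For $h=1/N$ and $e\in\{0,1\}^N$, put

$$g_e(x)=1+bh^\beta\sum_{k=1}^Ne_k\,\varphi(x/h-k+1),\qquad 0<b\le1/4. \tag{23}$$

If $e$ and $e'$ differ in one coordinate, then $G_e-G_{e'}$ is supported in one interval of length $h$. Thus

$$\|g_e-g_{e'}\|_2^2\le b^2h^{2\beta+1},\qquad \|G_e-G_{e'}\|_2^2\le b^2h^{2\beta+3}.$$

Consider two families.

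1. Take $\beta=s$, $\eta=1/2$ and $N=\lceil n^{1/(2s+1)}\rceil$. Here $f=g_e$.
2. Take $\beta=\max(s,t)$, $\eta=1/(2g_e)$ and $N=\lceil n^{1/(2\beta+3)}\rceil$. Here $f=1$ for every $e$.

In both families $2/5\le\eta\le2/3$. The nonconstant parts of $g_e$ and $\eta$ are sums of disjoint smooth bumps of width $h$, with $C^\beta$ norm at most $Cb$. So both families lie in $\Sigma(s,t)$ when $b$ is small.

By (22), the divergence between the $n$-sample laws of neighbours $e,e'$ is at most $Cb^2$ in each family. By Pinsker's inequality, their total variation distance is at most $1/2$ for small $b$. On the interval $I_k$ where they differ, every estimator therefore satisfies

$$E_e\int_{I_k}|\hat g-g_e|^p+E_{e'}\int_{I_k}|\hat g-g_{e'}|^p\ge2^{-p}\|g_e-g_{e'}\|_p^p\ge C^{-1}h^{\beta p+1}.$$

Averaging over $e$ and summing over $k$ bounds the maximal risk below by $C^{-1}h^{\beta p}$. The two families give the two terms in (21).

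Finally, suppose that incomplete pairs are also seen. The record of one underlying pair has the following law:

- complete pairs have subdensity $c(G(x),G(y))\,(\eta g)(x)\,(\eta g)(y)$;
- each of the two singleton patterns has subdensity $(\eta g)(x)\big\{1-\int c(G(x),G(y))(\eta g)(y)\,dy\big\}$;
- the empty record has the remaining probability.

In our families all of these are bounded below, since $2/5\le\eta\le2/3$. They are also Lipschitz functions of $(G,\eta g)$ in the $L^2$ norms. Since $\eta g=f/2$ in both families, (22) and the rest of the argument remain valid. □

**Proof of Theorem 3.** Both classes have $\sigma=3s$, so the first claim follows from Theorem 2.

For the second claim, fix $c\in\mathcal C$. Let $g_*$ be the function (23) with all $e_k=1$, $\beta=s$ and $N=\lceil n^{1/(2s+2)}\rceil$. For small $b$,

$$(c,\,1,\,g_*/2)\in\Sigma(3s,s),\qquad (c,\,g_*,\,1/2)\in\Sigma(s,3s).$$

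Both triples have $f=g_*$, and their distribution functions $G$ differ by at most $bh^{s+1}$. By (22), the divergence between the two $n$-sample laws is at most $Cnb^2h^{2s+2}\le Cb^2$. For small $b$, their total variation distance is therefore at most $1/2$.

As in Part two, the two risks of any estimator sum to at least
$$2^{-p}\|g_*-1\|_p^p\ge C^{-1}h^{ps}\ge C^{-1}n^{-ps/(2s+2)}.\qquad\square$$
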